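# When Linear Localized Feedback Globally Stabilizes the Viscous Burgers Equation at Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscous Burgers equation with Dirichlet conditions in dimension $d\le3$, controlled on an arbitrary open subset. If the zero-order coefficient is non-negative, every $H^2$ steady state is stabilized globally, at any prescribed exponential rate, by a static linear feedback of finite rank. The same feedback works uniformly for all sufficiently fine conforming finite element semi-discretizations. In one dimension, with an interior control interval, we allow any zero-order coefficient. Then such feedbacks exist if and only if the steady state can be approached from every initial state by open-loop controls, and an explicit shooting condition decides this. The condition always holds for the unforced equation, however unstable the steady state. Both results follow from a general principle. A globally stabilizing non-linear dynamic controller, with at most linear growth, a finite-dimensional state with bounded drive, and an exponentially stable closed-loop linearization, can be replaced by a static linear feedback. For bounded controllers the principle also holds for the Navier–Stokes equations.

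## 1. Introduction

A linear feedback for a non-linear equation is usually designed from the linearization, and it is then only known to work near the target. We show that for the Burgers equation a suitable linear feedback can work for all initial data. The reason is that the convection term inside the control region can carry out the non-linear operations of a controller.

### 1.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\le 3$, be a bounded connected Lipschitz domain, and let $\mathcal O\subset\Omega$ be open and non-empty. Fix $\eta>0$, $\nu_0\in\mathbb R$, $f_s\in L^2(\Omega)$ and $\mathbf v\in\mathbb R^d\setminus\{0\}$, and write $\partial=\mathbf v\cdot\nabla$. The controlled equation is
$$y_t-\eta\Delta y+y\,\partial y+\nu_0y=f_s+u\chi_{\mathcal O},\qquad y|_{\partial\Omega}=0.\tag{1.1}$$
Let $y_s\in H^2(\Omega)\cap H^1_0(\Omega)$ be a stationary solution with $u=0$. Then $z=y-y_s$ solves
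$$z_t-\eta\Delta z+\partial(y_sz)+z\,\partial z+\nu_0z=u\chi_{\mathcal O},\qquad z|_{\partial\Omega}=0,\qquad z(0)=z_0.\tag{1.2}$$
Given $\omega>0$, we look for a feedback
$$u=Kz=\sum_{i=1}^p\langle z,\varphi_i\rangle\psi_i,\qquad \varphi_i\in C_c^\infty(\Omega),\quad\psi_i\in C_c^\infty(\mathcal O),\tag{1.3}$$
and a constant $C$ such that
$$\|z(t)\|_{L^2}\le Ce^{-\omega t}\|z_0\|_{L^2}\qquad\text{for all }t\ge0\text{ and all }z_0\in L^2(\Omega).\tag{1.4}$$

### 1.2. Literature survey

Burns and Kang [7] applied Riccati feedback to the one-dimensional equation with small data, and Ly, Mease and Titi [16] weakened their restrictions. Akram [1, Theorem 4.5] stabilizes (1.2) at every rate for small data in $H_0^1$. Other designs with arbitrary rate, linear or local, are given in [4, 11, 22].

Our starting point is [1, Theorem 4.6]. It gives (1.4) for the finite element Riccati closed loop and all data, under an assumption $(\mathcal A_2)$ that the closed-loop operator shifted by $\omega$ is dissipative in $L^2$. Testing this assumption with a function vanishing on $\mathcal O$ removes the feedback from it. So it fails on fine meshes, for every feedback, when $\omega$ is large and $\Omega\setminus\overline{\mathcal O}\neq\emptyset$. This leaves open whether any linear feedback achieves (1.4).

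The global results known to us use other kinds of control:

- Linear feedbacks in [2, 13] act throughout the domain. The design in [18] relies on making the closed loop passive.
- Krstic [14] uses non-linear boundary feedback. Coron and Xiang [9] use non-linear time-varying feedback, with one control acting on the whole interval.
- Shirikyan [19] and Djurdjevac and Shirikyan [10] obtain global exponential stabilization with localized controls, but not a static linear law with prescribed rate.

### 1.3. Contributions

We prove the following.

1. If $\nu_0\ge0$, then (1.3)–(1.4) is solvable for every $y_s$, $\mathcal O$ and $\omega$ (Theorem 5.2).
2. Let $d=1$, let $\mathcal O$ be an interior interval, and let $\nu_0$ be arbitrary. Then (1.3)–(1.4) is solvable for every $\omega$ exactly when $y_s$ is approximately reachable from every initial state. This is equivalent to a condition on an ordinary differential equation, which always holds if $f_s=0$ (Theorem 5.3).
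3. In general, (1.3)–(1.4) is solvable for every $\omega$ as soon as an admissible non-linear dynamic controller stabilizes $y_s$ globally, in the sense of Section 4. It suffices that such a controller exists for one state joined to $y_s$ by a path of controlled steady states (Theorem 4.1).

In each case (1.4) also holds for the finite element closed loop, uniformly for small mesh size. Theorem 5.5 treats the Navier–Stokes equations. To our knowledge these statements are new, even for $d=1$ and $y_s=0$.

Our feedback is not the Riccati feedback, and its sensors $\varphi_i$ are not localized. The proofs use compactness, so they give no bounds on $p$, $\|K\|$ or $C$.

The main construction stores the variables of a controller in finitely many modes of $z$ supported in a small ball. On suitable triples of modes, the convection term acts as the "rotor gate" of Tao [20]. A linear feedback turns each rotor into a saturating element, and a network of these elements approximates the non-linear controller. To make the result global we need an absorbing ball that survives each approximation.

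Several other ingredients are borrowed: background functions from [12, 17], deformation through steady states from [8], the approximation argument of [15], and the convex parametrization of gains from [6].

### 1.4. Organization

Section 2 contains a robustness principle, and Section 3 constructs paths of stabilizing gains. Section 4 proves the general theorem and Section 5 applies it. The appendix proves an $L^1$ inequality and uniqueness.

## 2. Preliminaries

**Notations.** Spaces are real unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and $V=H_0^1(\Omega)$. Set
$$a(z,\phi)=\eta\langle\nabla z,\nabla\phi\rangle+\langle\partial(y_sz)+\nu_0z,\phi\rangle,\qquad b(z,\phi)=\tfrac12\int z^2\partial\phi=-\int\phi\, z\,\partial z .$$
The Sobolev inequalities give
$$a(z,z)\ge\tfrac\eta2\|\nabla z\|^2-C\|z\|^2,\quad |b(z,\phi)|\le C\|z\|^{\frac12}\|z\|_V^{\frac32}\|\phi\|_V,\quad\|\partial(yz)\|\le C\|y\|_{H^2}\|z\|_V.\tag{2.1}$$

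To include a controller state $m\in\mathbb R^k$, $k\ge0$, put
$$\mathbf H=L^2(\Omega)\times\mathbb R^k,\qquad\mathbf V=V\times\mathbb R^k,\qquad\mathbf U=L^2(\mathcal O)\times\mathbb R^k\subset\mathbf H.$$
For $X=(z,m)$ and $\Phi=(\phi,\tilde m)$, let $a(X,\Phi)=a(z,\phi)+m\cdot\tilde m$ and $b(X,\Phi)=b(z,\phi)$. We denote by $\beta_R$ the radial retraction of $\mathbf H$ onto its ball of radius $R$.

Let $\mathbf W\subset\mathbf V$ be a closed subspace. A *solution on $\mathbf W$ with force $F$* is a function $X$, in $L^\infty(0,T;\mathbf H)\cap L^2(0,T;\mathbf W)$ for all $T$, such that
$$\tfrac{d}{dt}\langle X,\Phi\rangle+a(X,\Phi)-r\,b(X,\Phi)=\langle F,\Phi\rangle\quad\text{for all }\Phi\in\mathbf W,\tag{2.2}$$
$$\|X(t)\|^2+2\int_\tau^t\big(a(X,X)-\langle F,X\rangle\big)\le\|X(\tau)\|^2\quad\text{for a.e. }\tau<t.\tag{2.3}$$
Here $r=1$ unless we say otherwise. When an initial value is prescribed, we take $X$ weakly continuous and require (2.3) for $\tau=0$ too.

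Let $G:\mathbf H\to\mathbf H$ be continuous, of at most linear growth, and Fréchet differentiable at $0$, with $G(0)=0$. The *system* $\Sigma=\Sigma(\mathbf W,G)$ is the set of solutions with $F=G(X)$. Its *linearization* $\Sigma^\ell$ is the set of solutions with $r=0$ and $F=G'(0)X$. Both sets are invariant under forward time shifts. Galerkin's method gives a solution for each initial value in the $\mathbf H$-closure of $\mathbf W$, so solutions on bounded intervals can be continued. We do not assume uniqueness. Write
$$[X]_j=\operatorname*{ess\,sup}_{j<t<j+1}\|X(t)\|.$$

**Definition 2.1.** For $\omega\ge0$, a system is *$\omega$-stable* if the following hold.

- **(S1)** For each $R$, $[X]_j\to0$ as $j\to\infty$, uniformly over $X\in\Sigma$ with $[X]_0\le R$.
- **(S2)** For some $C$ and $\omega'>\omega$, every $X\in\Sigma^\ell$ satisfies $[X]_j\le Ce^{-\omega'j}[X]_0$.

**Lemma 2.2 (absorbing ball).**

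(a) *For every $\lambda>0$ there is a non-empty open set of $\phi\in V$ such that $a(z,z)+b(z,\phi)\ge\lambda\|z\|^2$ for all $z\in V$.*

(b) *Let $L$ and $D=D^*\ge0$ be bounded operators on $\mathbf H$. Let $\Phi\in\mathbf W$ satisfy $D\Phi=0$ and, for some $\lambda>0$,*
$$q(Y):=a(Y,Y)+b(Y,\Phi)-\langle LY,Y\rangle+\langle DY,Y\rangle\ge2\lambda\|Y\|^2\quad\text{on }\mathbf W.$$
*Let $X$ be a solution on $\mathbf W$ with force $F-DX$, where $\|F\|\le C_0(1+\|X\|)$ and $\langle F,X\rangle\le\langle LX,X\rangle+C_0\|X\|$. Then*
$$\|X(t)\|\le e^{-\lambda(t-\tau)}\|X(\tau)\|+R\quad\text{for a.e. }\tau<t.$$
*The radius $R$ depends on $\lambda$ and on bounds for $C_0$, $\|L\|$, $\|\Phi\|_{\mathbf V}$, but not on $D$ or $\mathbf W$.*

*Proof.* (a) With $C$ from (2.1), let $\phi_*=2(\lambda+C)\,\mathbf v\cdot x/|\mathbf v|^2$. Then $b(z,\phi_*)=(\lambda+C)\|z\|^2$, and
$$|b(z,\phi-\phi_*)|\le C'\|\phi-\phi_*\|_{L^4}\|\nabla z\|^2.$$
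So every $\phi\in V$ close enough to $\phi_*$ in $L^4$ will do.

(b) By (2.1), $q(Y)\ge c\|Y\|_{\mathbf V}^2-C\|Y\|^2$. A convex combination with the hypothesis gives $q(Y)\ge\frac32\lambda\|Y\|^2+c'\|Y\|_{\mathbf V}^2$. By (2.2) and (2.3), in the sense of distributions,
$$\tfrac12\tfrac d{dt}\|X-\Phi\|^2\le-q(X)+C(1+\|X\|_{\mathbf V})\le-\lambda\|X-\Phi\|^2+C .$$
Gronwall's inequality concludes the proof. ∎

**Lemma 2.3 (compactness).** *Assume one of the following.*

(i) *$D_n=0$, $\mathbf W_n\subset\mathbf W$, and every $\Phi\in\mathbf W$ is a limit in $\mathbf V$ of elements $\Phi_n\in\mathbf W_n$.*

(ii) *$\mathbf W_n=\mathbf V$, $D_n=n\Pi_n$ for increasing finite-rank orthogonal projections $\Pi_n$ of $\mathbf H$, and $\mathbf W=\mathbf V\cap\bigcap_n\ker\Pi_n$.*

*Let $X_n$ be solutions on $\mathbf W_n$ with parameters $r_n\to r$ and forces $F_n-D_nX_n$. Suppose that, for each $T$, $X_n$ is bounded in $L^\infty(0,T;\mathbf H)$ and $F_n$ in $L^2(0,T;\mathbf H)$. Then along a subsequence $X_n\to X$ and $F_n\rightharpoonup F$ in $L^2(0,T;\mathbf H)$ for all $T$. The limit is a solution on $\mathbf W$ with parameter $r$ and force $F$.*

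*Proof.* By (2.3), $X_n$ is bounded in $L^2(0,T;\mathbf V)$. In case (ii) we also get $\Pi_lX_n\to0$ in $L^2(0,T;\mathbf H)$ for each $l$, and we take $\Phi_n=\Phi$. By (2.2), $\langle X_n,\Phi_n\rangle$ is bounded in $W^{1,1}(0,T)$. Hence, along a subsequence, $\langle X_n,\Phi\rangle$ converges in $L^2(0,T)$ for every $\Phi\in\mathbf W$.

In case (ii), for each $\delta>0$ there are $l$, $C$ and finitely many $\Phi^i\in\mathbf W$ such that
$$\|Y\|\le\delta\|Y\|_{\mathbf V}+C\sum_i|\langle Y,\Phi^i\rangle|+C\|\Pi_lY\|\qquad(Y\in\mathbf V).$$
Otherwise Rellich's theorem would give a unit vector in $\mathbf W$ orthogonal to $\mathbf W$. In case (i) the same inequality holds on $\mathbf W$ without the last term.

Thus $X_n$ is Cauchy in $L^2(0,T;\mathbf H)$. By interpolation its first component converges in $L^2(0,T;L^4)$, so we can pass to the limit in (2.2). To get (2.3), drop the term containing $D_n$ and use lower semicontinuity. ∎

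In the next lemma the systems $\Sigma_n$ may have a different state space from $\Sigma$.

**Lemma 2.4 (robustness).** *Let $\Sigma$ be $\omega$-stable. Assume the following, with constants independent of $n$.*

- **(P1)** *There is $R_0$, and for each $R$ there is $j_R$, such that $X\in\Sigma_n$ and $[X]_0\le R$ imply $[X]_{j_R}\le R_0$.*
- **(P2)** *Every $X\in\Sigma_n\cup\Sigma_n^\ell$ satisfies $\|X(t)\|\le C\|X(\tau)\|$ for a.e. $\tau<t<\tau+2$.*
- **(P3)** *Let $X_n\in\Sigma_n$ and $[X_n]_0\le R$ along a sequence $n\to\infty$. Then there is $X\in\Sigma$ with $[X]_0\le R$ such that, along a subsequence, $\limsup_n\|X_n\|_{L^2(j,j+1)}\le C[X]_j$ for all $j$. If instead $X_n\in\Sigma_n^\ell$, or $r_nX_n\in\Sigma_n$ with $0<r_n\to0$, the same holds with $X\in\Sigma^\ell$.*

*Then there is $n_0$ such that $\Sigma_n$ is $\omega$-stable for $n\ge n_0$. Moreover, for each $R$ there is $C_R$ with*
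$$[X]_j\le C_Re^{-\omega j}[X]_0\qquad(X\in\Sigma_n,\ [X]_0\le R,\ n\ge n_0).\tag{2.4}$$

*Proof.* By (P2), $[X]_{j+1}\le C\|X\|_{L^2(j,j+1)}\le C[X]_j$ on $\Sigma_n\cup\Sigma_n^\ell$. So (P3) yields $\limsup_n[X_n]_{j+1}\le C^2[X]_j$.

Fix $\omega''\in(\omega,\omega')$. By (S2), choose $J$ such that $C^2[X]_{J-1}<e^{-\omega''J}$ for all $X\in\Sigma^\ell$ with $[X]_0\le1$. Then there is $\delta>0$ such that, for large $n$,
$$[X]_J\le e^{-\omega''J}[X]_0\tag{2.5}$$
for all $X\in\Sigma_n^\ell$ and for all $X\in\Sigma_n$ with $[X]_0\le\delta$. Otherwise we divide a sequence of counterexamples by $[X_n]_0$ and contradict the second part of (P3).

Next, by (S1), choose $J_1$ such that $C^2[X]_{J_1-1}<\delta$ for all $X\in\Sigma$ with $[X]_0\le R_0$. By the first part of (P3), for large $n$ every $X\in\Sigma_n$ with $[X]_0\le R_0$ has $[X]_{J_1}\le\delta$. Hence $[X]_0\le R$ implies $[X]_{j_R+J_1}\le\delta$. Use (P2) up to that time and iterate (2.5) afterwards. ∎

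**Corollary 2.5.** *In either case of Lemma 2.3, let $\Sigma_n=\Sigma(\mathbf W_n,G_n-D_n)$ and $\Sigma=\Sigma(\mathbf W,G)$. Suppose that $\|G_n(Y)\|\le C\|Y\|$ and that*
$$G_n(Y_n)\to G(Y),\qquad r_n^{-1}G_n(r_nY_n)\to G'(0)Y,\qquad G_n'(0)Y_n\to G'(0)Y$$
*whenever $Y_n\to Y$ and $0<r_n\to0$. Then* (P2) *and* (P3) *hold.*

*Proof.* (P2) follows from (2.1) and (2.3). If $r_nX_n\in\Sigma_n$, then $X_n$ is a solution with parameter $r_n$ and $F_n=r_n^{-1}G_n(r_nX_n)$. So Lemma 2.3 applies in all three cases of (P3), and dominated convergence identifies the limit force. ∎

## 3. Linear system

For $y\in H^2\cap V$, let
$$\mathcal A(y)(z,m)=(\eta\Delta z-\partial(yz)-\nu_0z,\,-m)$$
with Dirichlet conditions. This operator generates an analytic semigroup on $\mathbf H$ and has compact resolvent. We call a generator *stable* if its semigroup decays exponentially.

**Proposition 3.1 (path of gains).** *Let $\Gamma$ be a Lipschitz path in $H^2\cap V$ from $y_s$ to $y_*$. Let $K_*\in\mathcal L(\mathbf H,\mathbf U)$ make $\mathcal A(y_*)+K_*$ stable, and let $\omega>0$. There is a Lipschitz map $\mathbb R\ni\sigma\mapsto(y_\sigma,K_\sigma)\in\Gamma\times\mathcal L(\mathbf H,\mathbf U)$ such that:*

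- *it equals $(y_*,K_*)$ for $\sigma\ge2$;*
- *it equals $(y_s,K_s)$ for $\sigma\le1$, where $\mathcal A(y_s)+K_s+\omega$ is stable;*
- *the operators $\mathcal A(y_\sigma)+K_\sigma$ are stable, with constants independent of $\sigma$.*

*Proof.* A solution of $\eta\Delta\phi+y\,\partial\phi=\lambda\phi$ that vanishes on $\mathcal O$ is zero, by unique continuation [21, Theorem 15.2.1]. The Hautus test [5, Part V, Chapter 1] therefore shows that $\mathcal A(y)+\omega$ is stabilized by some $K\in\mathcal L(\mathbf H,\mathbf U)$, for every $y$ and $\omega$. This is the argument of [1, Section 3.2].

Let $\mathcal S$ be the set of $(\tau,K)\in[0,1]\times\mathcal L(\mathbf H,\mathbf U)$ such that $\mathcal A(\Gamma(\tau))+K$ is stable. By (2.1), a small change of $(\tau,K)$ is a small perturbation in $\mathcal L(\mathbf V,\mathbf H)$. A Neumann series for the resolvent shows that $\mathcal S$ is open, with locally uniform stability constants.

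We claim that the fibres of $\mathcal S$ over $[0,1]$ are connected. Write $\mathcal A=\mathcal A(\Gamma(\tau))$. If $L=\mathcal A+K$ is stable, put $Q=I+c\int_0^\infty e^{tL}e^{tL^*}dt$. For large $c$,
$$2\langle Q\Phi,\mathcal A^*\Phi\rangle+2\langle KQ\Phi,\Phi\rangle=2\langle\Phi,L^*\Phi\rangle-c\|\Phi\|^2\le-\|\Phi\|^2\qquad(\Phi\in D(\mathcal A^*)).$$
Conversely, if the left side is at most $-\|\Phi\|^2$ for some bounded $Q=Q^*\ge I$, then $\langle Q\Phi,\Phi\rangle$ is a strict Lyapunov function for $L^*$, so $L$ is stable. This condition is convex in $(Q,KQ)$, which proves the claim.

Thus $\mathcal S$ is open with non-empty connected fibres, and so it is connected. Any two of its points are then joined by a polygonal path in $\mathcal S$. Compactness of the path gives uniform constants. ∎

## 4. Non-linear system

An *admissible controller* is a continuous map $G=(G^u,G^m):\mathbf H\to\mathbf U$, for some $k\geq0$, which vanishes and is differentiable at $0$, and satisfies
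$$\|G^u(z,m)\|\le C(1+\|z\|),\qquad|G^m(z,m)|\le C.$$
The system $\Sigma(\mathbf V,G)$ is (1.2) with $u=G^u(z,m)$ and $m'=-m+G^m(z,m)$. Bounded linear feedbacks are admissible, with $k=0$. We call $y_s$ *globally stabilizable* if $\Sigma(\mathbf V,G)$ is $0$-stable for some admissible $G$.

A *controlled steady state* is a stationary solution $y_*\in H^2\cap V$ of (1.1) with a constant control $u_*\in L^2(\mathcal O)$. The difference $y-y_*$ solves (1.2) with $y_*$ and $u-u_*$ in place of $y_s$ and $u$. So the definition applies to $y_*$ as well.

Let $V_h\subset V$ be finite-dimensional spaces such that $\operatorname{dist}_V(\phi,V_h)\to0$ as $h\to0$, for every $\phi\in V$.

**Theorem 4.1 (linear feedback suffices).** *Suppose that $y_s$ is joined to a globally stabilizable controlled steady state by a path of controlled steady states which is Lipschitz in $H^2$. The path may be constant. Then for every $\omega>0$ there are $K$ of the form (1.3) and $C,h_0>0$ with the following properties.*

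(a) *For every $z_0\in L^2(\Omega)$, equation (1.2) with $u=Kz$ has a unique solution, and it satisfies (1.4).*

(b) *For $h<h_0$, every solution $z_h(t)\in V_h$ of*
$$\langle z_h',\phi\rangle+a(z_h,\phi)+\langle z_h\partial z_h,\phi\rangle=\langle Kz_h,\phi\rangle\qquad(\phi\in V_h)$$
*satisfies $\|z_h(t)\|\le Ce^{-\omega t}\|z_h(0)\|$ for all $t\ge0$.*

The proof is completed at the end of this section.

### 4.1. Stabilization at any rate by a non-linear controller

**Proposition 4.2.** *Under the hypothesis of Theorem 4.1, for every $\omega>0$ some admissible controller makes the closed loop around $y_s$ $\omega$-stable.*

*Proof.* **Step 1. The controller.** Let $G_*$ globally stabilize the end point $y_*$ of the path. Apply Proposition 3.1 with $K_*=G_*'(0)$. Let $u_\sigma$ be the steady control of $y_\sigma$, and put $X_\sigma=(y_\sigma-y_s,0)$ and $E=X-X_\sigma$. We add $\sigma$ to the controller state and take
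$$F=(u_\sigma,0)+G_*(E)+(K_\sigma-K_*)\beta_1(E),\qquad\sigma'=-c(\sigma)\big(\sigma-3\chi(\|E\|)\big).$$
Here $\chi:[0,\infty)\to[0,1]$ is continuous, equals $0$ on $[0,\delta_1]$, and equals $1$ on $[2\delta_1,\infty)$. The function $c\ge\varepsilon$ is smooth, with $c=\varepsilon$ on $[1,2]$, $c(0)>\omega$, and $c=1$ for $|\sigma|\ge4$. The small numbers $\delta_1,\varepsilon$ are chosen below.

This controller is admissible. Its linearized closed loop is $X'=(\mathcal A(y_s)+K_s)X$, $\sigma'=-c(0)\sigma$. So (S2) holds.

**Step 2. Small errors stay small.** Let $\bar\sigma$ be the projection of $\sigma$ onto $[1,2]$, and let $\ell$ be a bound for $|\bar\sigma'|$. We can always take $\ell=2\varepsilon$. Expand $\|X-X_\sigma\|^2$ and test (2.2) with the Lipschitz function $X_{\sigma(t)}$. This shows that $E$ satisfies (2.2)–(2.3), with $y_{\sigma(t)}$ in place of $y_s$ and with force
$$G_*(E)+(K_\sigma-K_*)\beta_1(E)-\tfrac d{dt}X_\sigma=K_\sigma E+o(\|E\|)+O(\ell).$$
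This force is $O(\|E\|+\ell)$ for all $E$. Hence
$$\|E(t)\|\le C_0(\|E(\tau)\|+\ell)\quad\text{for a.e. }\tau<t<\tau+2.\tag{4.1}$$
We claim that there are $J$ and $\delta>0$, independent of $\chi$ and $c$, such that
$$0<r\le\delta,\quad[E]_0\le r,\quad\ell\le\delta r\qquad\Longrightarrow\qquad[E]_J\le r/2.\tag{4.2}$$
Choose $J$ such that $C_0[Y]_{J-1}<\frac12$ whenever $Y'=(\mathcal A(y_\sigma)+K_\sigma)Y$ with constant $\sigma$ and $[Y]_0\le1$. Suppose that (4.2) fails for each $\delta=1/n$. Along a subsequence, $\bar\sigma_n$ tends locally uniformly to a constant. By (2.1), freezing $\sigma$ at this constant changes the force on $E_n/r_n$ by $o(1)$ in $L^2(0,T;\mathbf H)$. By Lemma 2.3, $E_n/r_n$ converges to one of the functions $Y$. Now (4.1) gives a contradiction.

Iterate (4.2) with $r=\max(2^{-i}\delta,\ell/\delta)$, $i=0,1,\dots$. We obtain
$$[E]_j\le C_1(2^{-j/J}+\ell)\qquad\text{if }[E]_0\le\delta\text{ and }\ell\le\delta^2.\tag{4.3}$$
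Fix $\delta_1=\delta/(3C_0)$. Then fix $\varepsilon<1$ with $2\varepsilon\le\min(\delta^2,\delta_1,\delta_1/(2C_1))$.

**Step 3. Global attraction.** All times in this step are bounded uniformly on bounded sets of initial states.

As long as $\|E\|\ge2\delta_1$ almost everywhere, $\sigma$ moves towards $3$. After a bounded time $\sigma\ge2$, and then $E$ solves the closed loop of $G_*$. By (S1) for that system, this situation lasts only a bounded time. So $\|E\|<2\delta_1$ on a set of positive measure, and (4.1) gives $[E]_j\le\delta$ for some bounded $j$.

By (4.3), after a further bounded time $\|E\|\le\delta_1$ forever. Then $\sigma'=-c(\sigma)\sigma$, so $\sigma\to0$ uniformly. Once $\sigma\le1$ we have $E=X$, and (4.3) applies with $\ell=0$. This proves (S1). ∎

### 4.2. Auxiliary results

For $s\in\mathbb R$ let
$$\rho(s)=\frac{is}{1-is},\qquad\text{so that}\qquad\operatorname{Im}\rho(s)=\frac s{1+s^2}.$$

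**Lemma 4.3 (bounded approximation).** *Let $g:\mathbb R^q\to\mathbb R$ be bounded, continuous and differentiable at $0$, with $g(0)=0$. Let $A=1+4\sup|g|$. For each $n$ there are finitely many $\alpha_j\in\mathbb C$ and real linear forms $l_j$ such that*
$$g_n(\xi)=A\operatorname{Im}\rho\Big(\operatorname{Re}\sum_j\alpha_j\rho(l_j(\xi))\Big)$$
*satisfies $|g_n(\xi)-g(\xi)|\le|\xi|/n$ for $|\xi|\le n$. Also $|g_n|\le A$ everywhere.*

*Proof.* The function $\operatorname{Im}\rho$ is $1$-Lipschitz and maps $(-1,1)$ diffeomorphically onto $(-\frac12,\frac12)$. So $g=A\operatorname{Im}\rho(f)$, where $f$ is continuous, vanishes at $0$ and is differentiable there. It suffices to approximate $f$ by the inner sums in the norm $\sup_{0<|\xi|\le n}|f(\xi)|/|\xi|$.

In this norm, $f-f'(0)\xi$ is a limit of continuous functions vanishing near $0$. Each of these is $|\xi|^2$ times a continuous function. By Weierstrass' theorem, $f$ is therefore a limit of polynomials without constant term. Such polynomials are combinations of powers $l(\xi)^e$ of linear forms, with $e\ge1$. Finally, the $e$-th difference quotients of $t\mapsto\rho(t\,l(\xi))$ at $t=0$ converge in this norm to $e!\,(i\,l(\xi))^e$. ∎

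**Lemma 4.4 (rotor).** *Given a ball, for every sufficiently large $\kappa$ there are smooth functions $\theta$ (real) and $\gamma$ (complex), with zero mean and compact support in the ball, with the following property. For $S,\tilde S\in\mathbb R$ and $Z,\tilde Z\in\mathbb C$, the functions $\mu=S\theta+\operatorname{Re}(Z\gamma)$ and $\tilde\mu=\tilde S\theta+\operatorname{Re}(\tilde Z\gamma)$ satisfy*
$$\|\mu\|^2=S^2+|Z|^2,\qquad\langle\partial\mu,\tilde\mu\rangle=0,\qquad b(\mu,\tilde\mu)=\operatorname{Re}\big(i\kappa SZ\overline{\tilde Z}\big).$$

*Proof.* Let $\gamma_0=\varphi e^{i\mathbf v\cdot x}$, where $\varphi\ne0$ is a real bump function. Then $\int\bar\gamma_0\partial\gamma_0=i\alpha$ with $\alpha>0$. Using eight translates with disjoint supports, put
$$\gamma=\sum_{j=0}^3i^j\big(\gamma_0(\cdot-p_j)+\bar\gamma_0(\cdot-q_j)\big).$$
Scale $\varphi$ so that $\|\gamma\|^2=2$. Choose $\theta\in C_c^\infty(\mathbb R^d)$ with zero mean and unit norm, equal to a constant $-c<0$ near the supports of the translates of $\gamma_0$, and to $c$ near those of $\bar\gamma_0$.

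Summing over $j$ gives $\int\gamma=\int\gamma^2=\int\theta\gamma=0$, which proves the first identity. Moreover,
$$\int\gamma\,\partial\gamma=\int\theta\gamma\,\partial\gamma=\int\bar\gamma\,\partial\gamma=0,\qquad\int\theta\bar\gamma\,\partial\gamma=-8ic\alpha .$$
Since $\partial\theta=0$ on the support of $\gamma$, the second identity follows.

Write $\pi=\operatorname{Re}(Z\gamma)$ and $\tilde\pi=\operatorname{Re}(\tilde Z\gamma)$. Then
$$\mu\,\partial\mu=S^2\theta\,\partial\theta+S\theta\,\partial\pi+\pi\,\partial\pi.$$
Each of the three terms is orthogonal to $\theta$. The first vanishes on the support of $\tilde\pi$. The third is orthogonal to $\tilde\pi$ because the contributions of $j$ and $j+2$ cancel. Hence
$$b(\mu,\tilde\mu)=-S\int\theta\,\partial\pi\,\tilde\pi=4c\alpha\operatorname{Re}\big(iSZ\overline{\tilde Z}\big).$$
The rescaling $\mu\mapsto\delta^{-d/2}\mu((x-x_0)/\delta)$ preserves the first two identities and multiplies the coefficient $4c\alpha$ by $\delta^{-1-d/2}$. ∎

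### 4.3. Main result on linear feedback

**Proposition 4.5.** *If an admissible controller gives an $\omega$-stable closed loop, then so does a finite-rank $K\in\mathcal L(L^2(\Omega),L^2(\mathcal O))$, with $k=0$.*

*Proof.* We modify the system in five steps. The parameters of each step are fixed before the next step begins.

**Step 1. Finitely many inputs and outputs.** Let $P_n$ and $Q_n$ be finite-rank orthogonal projections of $L^2(\Omega)$ and $L^2(\mathcal O)$ converging strongly to the identity. Extend them by the identity on $\mathbb R^k$. The maps $G_n=Q_n\circ G\circ\beta_n\circ P_n$ satisfy the hypotheses of Corollary 2.5. Also
$$\langle G_n(X),X\rangle\le C\|z\|^2+C\|X\|,$$
so Lemma 2.2 gives (P1). By Lemma 2.4 we may replace $G$ by some $G_n$. Thus we may assume that
$$G(X)=\sum_ig^i(\xi(X))\,U_i,$$
a finite sum with $U_i\in\mathbf U$, $\xi\in\mathcal L(\mathbf H,\mathbb R^q)$, and $g^i$ as in Lemma 4.3.

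**Step 2. A network, and room to store it.** Let $B_n\Subset\mathcal O$ be concentric balls shrinking to a point $x_0$, and let
$$W_n=\{w\in V:\ w\text{ is constant on }B_n\}.$$
Every $\phi\in C_c^\infty(\Omega)$ is the limit in $V$ of $\phi+\chi_n(\phi(x_0)-\phi)\in W_n$, where $\chi_n$ is a standard cut-off between $B_n$ and its double. So the spaces $W_n\times\mathbb R^k$ fall under Lemma 2.3(i).

Define $G_n$ by replacing each $g^i$ with its approximation from Lemma 4.3. These maps are uniformly bounded and satisfy the hypotheses of Corollary 2.5. Lemma 2.2, with $L=0$ and a convergent sequence of background functions in $W_n$, gives (P1). Hence $\Sigma(W_n\times\mathbb R^k,G_n)$ is $\omega$-stable for large $n$.

Fix such an $n$ and drop it from the notation. We may assume that some $\phi_W\in W$ satisfies
$$a(w,w)+b(w,\phi_W)\ge\|w\|^2\qquad(w\in V).\tag{4.4}$$
Number the occurrences of $\rho$ in $G$, with the inner ones first. Then
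$$G(X)=\mathsf T\zeta,\qquad\zeta_j=\rho\big(I_j(X,\zeta)\big),\quad j=1,\dots,N.$$
Here $\mathsf T:\mathbb C^N\to\mathbf U$ is real-linear, and $I_j$ is a bounded real-valued linear form in $X,\zeta_1,\dots,\zeta_{j-1}$.

**Step 3. Quadratic differential equations for the network.** For $0<\varepsilon\le1$, let $\Sigma_\varepsilon$ consist of the triples $(X,s,\zeta)$ such that $X$ is a solution on $W\times\mathbb R^k$ with force $\mathsf T\zeta$, and
$$\varepsilon s_j'=-s_j+I_j(X,\zeta),\qquad\varepsilon\zeta_j'=-\zeta_j+is_j(1+r\zeta_j),\qquad s_j\in\mathbb R.\tag{4.5}$$
As in (2.2), $r=1$ gives the system, $r=0$ its linearization, and other values of $r$ give rescaled solutions. We check (P1)–(P3) along a sequence $\varepsilon\to0$.

For every $r$,
$$\varepsilon|s_j|'\le-|s_j|+|I_j|,\qquad\varepsilon|\zeta_j|'\le-|\zeta_j|+|s_j|.$$
By induction on $j$, uniformly in $\varepsilon$,
$$\sup_{[\tau,t]}|(s,\zeta)|\le C\Big(|(s,\zeta)(\tau)|+\operatorname*{ess\,sup}_{(\tau,t)}\|X\|\Big).$$
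Together with (2.3) and Gronwall's inequality, this gives (P2).

For $r=1$ we have the saturation inequality
$$\varepsilon|1+\zeta_j|'\le1-|1+\zeta_j|,$$
whatever $s_j$ is. So $|\zeta_j|\le3$ after a time depending only on the initial size. Lemma 2.2(b) and (4.4) then bound $X$, and (4.5) bounds $s$. This gives (P1).

For (P3), consider a bounded sequence with $r_n\to r\in\{0,1\}$. By Lemma 2.3 we may assume that $X_n\to X$ in $L^2(0,T;\mathbf H)$. Suppose inductively that the $j$-th inputs $I_j$ converge in $L^2(0,T)$ to a function $I$. The first equation of (4.5) gives $s_{j,n}\to I$ in $L^2(0,T)$. For a smooth real function $\tilde s$, put $\tilde\zeta=i\tilde s/(1-ir_n\tilde s)$ and $e=\zeta_{j,n}-\tilde\zeta$. Then
$$\varepsilon e'=-(1-ir_ns_{j,n})e+i(s_{j,n}-\tilde s)(1+r_n\tilde\zeta)-\varepsilon\tilde\zeta',\qquad|1+r_n\tilde\zeta|\le1.$$
Hence $\limsup\|e\|_{L^2(0,T)}\le\|I-\tilde s\|_{L^2(0,T)}$. Letting $\tilde s\to I$ shows that $\zeta_{j,n}\to iI/(1-irI)$.

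The limit force is thus $G(X)$ if $r=1$ and $G'(0)X$ if $r=0$. The limits of $s$ and $\zeta$ are bounded by $C\|X\|$. This gives (P3). Fix $\varepsilon$ such that $\Sigma_\varepsilon$ is $\omega$-stable.

**Step 4. The system $\Sigma_\varepsilon$ is a Galerkin projection of a linearly controlled Burgers equation.** Let $\Lambda\ge1$ be large, and put $\kappa=\Lambda/\varepsilon$, $S=s/\Lambda$ and $Z=\Lambda\zeta$. The force on $X$ is then $\Lambda^{-1}\mathsf TZ$, and (4.5) becomes
$$S_j'=\varepsilon^{-1}\big(\Lambda^{-1}I_j(X,Z/\Lambda)-S_j\big),\qquad Z_j'=-\varepsilon^{-1}Z_j+i\kappa\Lambda S_j+i\kappa S_jZ_j.\tag{4.6}$$
Choose $N+k$ disjoint balls in $B$. In the first $N$, place rotors $(\theta_j,\gamma_j)$ with coefficient $\kappa$. In the others, place real test functions $\vartheta_l$ with zero mean and unit norm. Let $M$ be the space of functions
$$\mu=\sum_lm_l\vartheta_l+\sum_j\big(S_j\theta_j+\operatorname{Re}(Z_j\gamma_j)\big).$$
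These have zero mean and support in $B$, so $M\perp W$.

For $z\in L^2(\Omega)$, let $\mu$ be its orthogonal projection onto $M$, with coordinates $(m,S,Z)$. Put $w=z-\mu$ and $X=(w,m)$. This identifies $W_*=W\oplus M$ isometrically with the space of triples $(X,S,Z)$.

Let $z,\tilde z\in W_*$. Since $\partial\tilde w=0$ on $B$, we have $b(z,\tilde w)=b(w,\tilde w)$. Since $w$ is constant on $B$ and $\langle\partial\mu,\tilde\mu\rangle=0$, we have $b(z,\tilde\mu)=b(\mu,\tilde\mu)$. Also $b(\vartheta_l,\vartheta_l)=0$. Lemma 4.4 gives
$$b(z,\tilde z)=b(w,\tilde w)+\sum_j\operatorname{Re}\big(i\kappa S_jZ_j\overline{\tilde Z_j}\big).\tag{4.7}$$
So the convection term supplies exactly the quadratic terms of the system. The remaining terms are linear, and we collect them in an operator $K_1$. For $z,\tilde z\in V$, set
$$\begin{aligned}\langle K_1z,\tilde z\rangle={}&a(z,\tilde z)-a(w,\tilde w)-m\cdot\tilde m+\Lambda^{-1}\langle\mathsf TZ,\tilde X\rangle\\&+\varepsilon^{-1}\sum_j\big(\Lambda^{-1}I_j(X,Z/\Lambda)-S_j\big)\tilde S_j+\sum_j\operatorname{Re}\big((i\kappa\Lambda S_j-\varepsilon^{-1}Z_j)\overline{\tilde Z_j}\big).\end{aligned}$$
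Here $a(z,\tilde z)-a(w,\tilde w)=a(\mu,\tilde z)+a(w,\tilde\mu)$, and all derivatives can be moved off $\tilde z$ and $w$. Thus $K_1$ is bounded on $L^2$ and has finite rank. The right side vanishes when $\tilde z=0$ on $\mathcal O$, so the range of $K_1$ lies in $L^2(\mathcal O)$.

By (4.6) and (4.7), $\Sigma(W_*,K_1)$ is $\Sigma_\varepsilon$ written in other linear coordinates. The energy inequalities correspond, because $S$ and $Z$ satisfy their own energy equalities. Hence $\Sigma(W_*,K_1)$ is $\omega$-stable.

We now choose $\Lambda$. Take the background function
$$\phi=\phi_W-\Lambda\sum_j\operatorname{Re}\gamma_j\in W_*,\qquad q_0(z)=a(z,z)+b(z,\phi)-\langle K_1z,z\rangle .$$
For $z\in W_*$, (4.7) gives
$$b(z,\phi)=b(w,\phi_W)+\kappa\Lambda\sum_jS_j\operatorname{Im}Z_j.$$
The last sum cancels the only large coupling in $\langle K_1z,z\rangle$, which is $\sum_j\operatorname{Re}(i\kappa\Lambda S_j\bar Z_j)$. By (4.4),
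$$q_0(z)\ge\|w\|^2+|m|^2+\varepsilon^{-1}(|S|^2+|Z|^2)-C\Lambda^{-1}\|z\|^2,$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ such that $q_0(z)\ge\frac12\|z\|^2$ on $W_*$.

**Step 5. Enforcing the projection by feedback.** Let $\mathcal N$ be the space of functions in $L^2(B)$ that have zero mean and are orthogonal to $M$. Then $V\cap\mathcal N^\perp=W_*$. Let $\Pi_n$ be the projection onto the first $n$ vectors of an orthonormal basis of $\mathcal N$. The operator
$$K=K_1-n\Pi_n$$
has finite rank and range in $L^2(\mathcal O)$. Corollary 2.5, in case (ii), gives (P2) and (P3) for $\Sigma(V,K_1-n\Pi_n)$, with limit system $\Sigma(W_*,K_1)$.

For large $n$ we claim that
$$q_0(z)+n\|\Pi_nz\|^2\ge\tfrac14\|z\|^2\qquad(z\in V).$$
Otherwise there are counterexamples with $\|z_n\|=1$. By (2.1) they are bounded in $V$. A subsequence converges weakly in $V$ and strongly in $L^2$ to a unit vector $z\in W_*$ with $q_0(z)\le\frac14$. This contradicts Step 4.

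Since $\Pi_n\phi=0$, Lemma 2.2(b) with $L=K_1$ and $D=n\Pi_n$ gives (P1). Lemma 2.4 finishes the proof. ∎

*Proof of Theorem 4.1.* Propositions 4.2 and 4.5 give a finite-rank $K$ such that $\Sigma(V,K)$ is $\omega$-stable. Let $K_n\to K$ in norm, and let $W_n=V$ or $W_n=V_{h_n}$ with $h_n\to0$. For large $n$, Lemma 2.2 with $\lambda=\omega$ shows that the solutions of $\Sigma(W_n,K_n)$ satisfy
$$\|z(t)\|\le e^{-\omega t}\|z(0)\|+R,\tag{4.8}$$
with $R$ independent of $n$. So Lemma 2.4 applies.

First, approximating $K$ in norm, we may assume that it has the form (1.3). Uniqueness then follows from the appendix.

Second, taking $K_n=K$, we obtain (2.4) on $V$, and uniformly on $V_{h_n}$ for large $n$. If $\|z(0)\|\le1$, then (2.4) and (P2) give the required estimate. Otherwise let $t_0=\omega^{-1}\log\|z(0)\|$. For $t\le t_0$, (4.8) gives $\|z(t)\|\le(1+R)e^{-\omega t}\|z(0)\|$. For $t\ge t_0$ it gives $\|z(t)\|\le1+R$, and (2.4) then yields
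$$\|z(t)\|\le Ce^{-\omega(t-t_0)}=Ce^{-\omega t}\|z(0)\|.$$
This proves (a). If (b) failed, the best constants would tend to infinity along some sequence $h_n\to0$, which we have just excluded. ∎

## 5. Globally stabilizable steady states

**Lemma 5.1.** *Let $G(z)=-\Lambda\chi_{\mathcal O}z$ with $\Lambda\ge0$. Suppose that, for some $C,c>0$, all solutions of the closed loop and of its linearization satisfy*
$$\|z(t)\|_{L^1}\le Ce^{-c(t-\tau)}\|z(\tau)\|_{L^1}\quad\text{for a.e. }1<\tau<t.$$
*Then the closed loop is $0$-stable.*

*Proof.* Insert Ehrling's inequality $\|z\|^2\le\delta\|\nabla z\|^2+C_\delta\|z\|_{L^1}^2$ into (2.3). This gives $\frac d{dt}\|z\|^2+\|z\|^2\le C\|z\|_{L^1}^2$. Hence $[z]_j\le Ce^{-c'j}[z]_0$ for some $c'>0$. ∎

### 5.1. Non-negative zero-order coefficient

**Theorem 5.2.** *Let $\nu_0\ge0$ and $d\le3$. For every steady state $y_s\in H^2\cap V$, every non-empty open $\mathcal O\subset\Omega$ and every $\omega>0$, conclusions* (a) *and* (b) *of Theorem 4.1 hold.*

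*Proof.* We use a weighted form of the classical $L^1$ contraction to show that the zero controller is globally stabilizing. Let
$$\psi_\pm=A-e^{\pm\lambda\mathbf v\cdot x},$$
where $\eta\lambda>\|y_s\|_{L^\infty}$ and $A$ is so large that $\psi_\pm\ge1$ on $\Omega$. Then, for some $c>0$,
$$\eta\Delta\psi_\pm+y_s\,\partial\psi_\pm\le-c\,\psi_\pm,\qquad\pm\partial\psi_\pm\le0.$$
Apply (A.1) to $z_\pm$ with weight $\psi_\pm$ and drift $\bar y=y_s+rz/2$, for $r\in\{0,1\}$. The term $z\,z_\pm\partial\psi_\pm$ is non-positive. So $\int(\psi_+z_++\psi_-z_-)$ decays like $e^{-ct}$. Lemma 5.1 and Theorem 4.1, with the constant path, apply. ∎

### 5.2. Arbitrary zero-order coefficient in one dimension

Let $\Omega=(0,1)$ and $\mathcal O=(x_1,x_2)$ with $0<x_1<x_2<1$. We take $\mathbf v=1$, to which the substitution $y\mapsto\mathbf vy$ reduces the general case. Let $Y^0_p$ and $Y^1_p$ be the maximal solutions of
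$$-\eta Y''+YY'+\nu_0Y=f_s$$
that vanish with slope $p$ at $x=0$ and at $x=1$, respectively.

**Theorem 5.3 (characterization).** *Let $\nu_0\in\mathbb R$ and $f_s\in L^2(0,1)$, and let $y_s$ be a steady state. The following are equivalent.*

(a) *For all $y_0\in V$ and $\delta>0$, there are $T>0$ and $u\in L^2(0,T;L^2(\mathcal O))$ such that the solution of (1.1) starting at $y_0$ satisfies $\|y(T)-y_s\|<\delta$.*

(b) *$Y_p^0$ exists on $[0,x_1]$ for all $p\le y_s'(0)$, and $Y_p^1$ exists on $[x_2,1]$ for all $p\le y_s'(1)$.*

(c) *The conclusions of Theorem 4.1 hold for every $\omega>0$.*

*If $f_s=0$, these properties hold for every $\nu_0$ and every steady state.*

*Proof.* The reflection $y(x)\mapsto-y(1-x)$, applied also to $f_s$, exchanges the two end points. So we give the arguments on the left only. Integrating the equation for $Y=Y^0_p$ gives
$$\eta Y'=\tfrac12Y^2+\eta p+\int_0^x(\nu_0Y-f_s).\tag{5.1}$$
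Thus $Y'(x)>0$ whenever $|Y(x)|=\max_{[0,x]}|Y|$ and this value is large. It follows that $Y$ can cease to exist only by tending to $+\infty$.

The implication (c)⇒(a) is clear.

**Step 1. (a) implies (b).** Suppose that $Y=Y_p^0$ blows up at $x_*\le x_1$ for some $p\le y_s'(0)$. Then $p<y_s'(0)$, so $Y<y_s$ on an interval $(0,x')$. For large $A$, the function $y_0=-Ax(1-x)$ lies below $Y$ on $[0,x_*)$.

For any control, the solution starting at $y_0$ is bounded on $[0,1]\times[0,T]$. So it stays below $Y$ near $x_*$. The control vanishes on $(0,x_*)$, and the comparison principle gives $y(T)\le Y$ there. This contradicts (a).

**Step 2. A distant controlled steady state.** Let $p=-A^2/(2\eta)$ with $A$ large. While $|Y|\le2A$, (5.1) reads
$$\eta Y'=\tfrac12(Y^2-A^2)+O(A).$$
So $Y'>0$ when $Y=-2A$, and $\eta Y'\le-A^2/4$ when $-A/2\le Y\le0$. Hence $Y_p^0$ exists on $[0,x_1]$, is non-positive, and is at most $-A/2$ for $x\ge2\eta/A$.

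Let $y_*$ equal $Y_p^0$ on $[0,x_1]$ and $Y_p^1$ on $[x_2,1]$. On $\mathcal O$, let it be the cubic polynomial that makes it $C^1$. This is a controlled steady state, and $f_s+u_*$ is bounded on $\mathcal O$. We use the control $u=u_*-\Lambda(y-y_*)$, with $\Lambda\ge1+|\nu_0|$ chosen after $A$.

**Step 3. A bound independent of $A$.** Let $g\in H^2\cap V$ solve $-\eta g''=f_s\chi_{\Omega\setminus\mathcal O}$. Since $y_*(x_1)<0$, there is a smooth non-decreasing $\Theta$ which vanishes on $[0,x_1]$, is constant on $[x_2,1]$, and satisfies $\Theta\ge y_*$ on $\mathcal O$. Put
$$\bar Y=\lambda(t)(1+x)+g+\Theta,\qquad\lambda(t)=2(1+|\nu_0|+\|g\|_{C^1})+8/t.$$
Then $\bar Y\ge\lambda/2+\Theta$, $\bar Y_x+\nu_0\ge\lambda/2$ and $\bar Y_t\ge-\lambda^2/4$. Therefore
$$\bar Y_t-\eta\bar Y_{xx}+\bar Y\bar Y_x+\nu_0\bar Y\ge f_s\chi_{\Omega\setminus\mathcal O}-\eta\Theta''.$$
As $\bar Y-y_*\ge1$ on $\mathcal O$, the function $\bar Y$ is a supersolution of the closed loop for large $\Lambda$. It tends to $+\infty$ as $t\to0$, and solutions are bounded at positive times. Comparing with $\bar Y(\cdot,t-\tau)$ and letting $\tau\to0$ gives $y\le\bar Y$. Thus
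$$y\le C_0\quad\text{on }[0,x_1]\text{ for }t\ge1,$$
where $C_0>0$ is independent of $A$, $\Lambda$ and the solution.

**Step 4. The state $y_*$ is globally stabilizable.** The difference $z=y-y_*$ has drift $\bar y=(y+y_*)/2$, and its linearization has drift $\bar y=y_*$. On $[0,x_1]$ and for $t\geq1$, both are at most $d_A:=(y_*+C_0)/2$.

Let $\psi=\psi_0:=1/(1+|\nu_0|)$ on $\overline{\mathcal O}$. Extend it to $[0,x_1]$ by
$$\psi'(x)=\frac1\eta\int_x^{x_1}\exp\Big(\frac1\eta\int_x^\xi d_A\Big)\,d\xi,$$
and to $[x_2,1]$ by the reflected construction. Then $\psi\in W^{2,\infty}$. On $[0,x_1]$ we have $\psi'\ge0$ and $\eta\psi''+d_A\psi'=-1$.

As $A\to\infty$, $d_A\le C_0/2$ and $d_A\to-\infty$ on $(0,x_1]$. By dominated convergence, $\psi_0/2\le\psi\le\psi_0$ for large $A$. Fix such an $A$ with $p\le\min(y_s'(0),y_s'(1))$, and then fix $\Lambda$. On all of $(0,1)$,
$$\eta\psi''+\bar y\psi'-(\nu_0+\Lambda\chi_{\mathcal O})\psi\le-\psi .$$
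By (A.1), $\int\psi|z|$ decays like $e^{-t}$ for $t\geq1$, so Lemma 5.1 applies.

**Step 5. (b) implies (c).** Let the slopes at $0$ and $1$ move affinely in $\tau\in[0,1]$ from those of $y_s$ to those of $y_*$. By (b), the corresponding solutions exist on $[0,x_1]$ and $[x_2,1]$. On $\mathcal O$, take $(1-\tau)y_s+\tau y_*$ plus the cubic polynomial that makes the whole function $C^1$. Solutions of the differential equation depend smoothly on their initial slopes. So this is a path of controlled steady states from $y_s$ to $y_*$ which is Lipschitz in $H^2$. Theorem 4.1 gives (c).

**Step 6. The case $f_s=0$.** By Theorem 5.2 we may assume $\nu_0<0$. The function $P=Y'+\nu_0$ solves $\eta P'=YP$, so it keeps its sign. Since $y_s'$ vanishes somewhere, $y_s'(0)+\nu_0<0$. Hence $(Y_p^0)'<-\nu_0$ for all $p\le y_s'(0)$, which excludes blow-up to $+\infty$. ∎

For example, take $y_t+yy_x=\eta y_{xx}+Ry$. The number of unstable modes at $y_s=0$ tends to infinity with $R$. Yet for each $R$, a linear feedback on any small interval stabilizes this state globally at any given rate.

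**Remark 5.4.** Condition (b) can fail. Let $\nu_0=-\eta\lambda^2$ with $x_0=3\pi/(2\lambda)<x_1$. Choose a smooth $y_s$ with $|y_s|\le A$, equal to $A\sin\lambda x$ on $[0,x_0]$ and to $0$ beyond $x_0+A^{-2}$. Define $f_s$ by the stationary equation. Then $Y^0_{-A\lambda}=-y_s$ on $[0,x_0]$. The difference $D=Y^0_{-A\lambda}-y_s$ satisfies
$$\eta D'=(y_s+D/2)D+\nu_0\int_0^xD-2\eta A\lambda,\qquad D(x_0)=2A.$$
Hence $D(x_0+A^{-2})=2A+O(1)$, and $D$ blows up within a further distance $O(1/A)$. For large $A$, this steady state is locally stabilizable at every rate, but no control can approach it from every initial state.

### 5.3. The Navier–Stokes equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be smooth, bounded and connected. Let $y_s$ be a smooth steady Navier–Stokes flow with no-slip conditions. Now let $V$ be the space of divergence-free fields in $H^1_0(\Omega)^d$, and set
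$$a(z,\phi)=\eta\langle\nabla z,\nabla\phi\rangle+\langle y_s\cdot\nabla z+z\cdot\nabla y_s,\phi\rangle,\qquad b(z,\phi)=-\langle z\cdot\nabla z,\phi\rangle .$$
Then (2.2)–(2.3) describe Leray–Hopf solutions with the strong energy inequality.

**Theorem 5.5.** *Suppose that a bounded admissible controller gives a $0$-stable closed loop. Then for every $\omega>0$ there is a finite-rank $K\in\mathcal L(L^2(\Omega)^d,L^2(\mathcal O)^d)$ with the following property. For every $R$ there is $C_R$ such that all solutions with $u=Kz$ and $\|z_0\|\le R$ satisfy*
$$\|z(t)\|\le C_Re^{-\omega t}\|z_0\|.$$
*The operator $K$ does not depend on $R$. The hypothesis holds, with the zero controller, if $a$ is coercive on $V$, and in particular for the fluid at rest.*

*Proof.* The estimates for $a$ and $b$ in (2.1) remain valid. Hence so do Lemmas 2.2(b), 2.3, 2.4 and Corollary 2.5. We repeat Propositions 3.1, 4.2 and 4.5 with the constant path. The specific equation enters these proofs in four places.

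*Linear stabilizability.* The Oseen operator is stabilizable from $\mathcal O$ at every rate by a bounded linear feedback [3, 4]. In Proposition 3.1 we work in the $L^2$-closure of $V$ and compose the feedbacks with the Leray projection.

*Background functions.* We have
$$a(z,z)+b(z,\phi)=\eta\|\nabla z\|^2+b(z,y_s+\phi).$$
So Lemma 2.2(a) holds near $\phi=-y_s$ for some $\lambda\in(0,1]$. This suffices, because the controller of Proposition 4.2 is now bounded, and we can take $L=0$ in Steps 1–3 of Proposition 4.5. The coercivity constants in (4.4) and in Steps 4–5 are multiplied by $\lambda$.

*Density of $W_n$.* For a smooth divergence-free $\phi$, write $\phi(x_0)-\phi$ near $x_0$ as the curl of a potential vanishing to second order at $x_0$. Apply the cut-off to the potential.

*Rotors.* Take all profiles divergence-free. Let $\gamma_0=\operatorname{curl}(\varphi e^{inx_1}e_3)$ with $n$ large, so that $\int\bar\gamma_0\cdot\partial_{x_1}\gamma_0=i\alpha$ with $\alpha>0$. Let $\theta=\mp ce_1$ near the two groups of translates. The proof of Lemma 4.4 is unchanged, and it gives $\langle\partial_{x_l}\mu,\tilde\mu\rangle=0$ for every $l$. This yields (4.7).

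The estimate now follows from (2.4). ∎

## Appendix. A weighted $L^1$ inequality and uniqueness

Here $V=H^1_0(\Omega)$ again. Let $w,\bar y\in L^\infty(0,T;L^2)\cap L^2(0,T;V)$ and $f\in L^1(\Omega\times(0,T))$ satisfy
$$w_t-\eta\Delta w+\partial(\bar yw)+\nu_0w=f.$$
Write $w_\pm=\max(\pm w,0)$. For $0\le\psi\in W^{2,\infty}(\Omega)$, the following form of Kato's inequality holds in distributions:
$$\frac d{dt}\int\psi w_\pm\le\int(\eta\Delta\psi+\bar y\,\partial\psi-\nu_0\psi)\,w_\pm\ \pm\int_{\{\pm w>0\}}\psi f.\tag{A.1}$$

To prove it, let $H_\delta$ be smooth and non-decreasing, with $H_\delta=0$ on $(-\infty,0]$, $H_\delta=1$ on $[\delta,\infty)$ and $H_\delta'\le2/\delta$. Test the equation with $\psi H_\delta(w)$. This is justified by mollification in time, since $w_t\in L^2(0,T;V')+L^1(\Omega\times(0,T))$ and the test function is bounded and lies in $L^2(0,T;V)$.

After integration by parts, the diffusion term containing $H_\delta'$ has the favourable sign. The convection term containing $H_\delta'$ is bounded by
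$$C\iint_{\{0<w<\delta\}}|\bar y|\,|\nabla w|,$$
which tends to zero with $\delta$. Letting $\delta\to0$ gives (A.1) for $w_+$. Replacing $w$ by $-w$ gives it for $w_-$.

Finally, let $z^1,z^2$ solve (1.2) with the feedback (1.3) and the same initial value. Apply (A.1) with $w=z^1-z^2$, $\bar y=y_s+(z^1+z^2)/2$ and $\psi=1$. Since $K$ is bounded on $L^1$, we get $\frac d{dt}\|w\|_{L^1}\le C\|w\|_{L^1}$. The initial value is attained strongly by (2.3), so $w=0$.
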